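# Sharp Error Laws for Privacy-preserving Channel Estimation in Cell-free Hybrid Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wang, Zhu and You studied uplink channel estimation by $M$ access points (APs) under joint differential privacy (DP). Their main bound gives a squared error $O(\tau_{\rm d}^{-1/3})$ in the payload size $\tau_{\rm d}$. We determine the optimal error. In their regime it is $\Theta(\tau_{\rm d}^{-1})$, and a two-round private estimator attains the non-private minimax error, including its leading constant. We also find the optimal order for all network sizes and payload sizes, with privacy levels that may tend to zero. It is $1/\min\{\tau_{\rm d},M,\tau_\star\}$, capped at a constant. Here $\tau_\star=M^2\rho$ under joint $\rho$-concentrated DP, $\tau_\star=M\epsilon$ for an $\epsilon$-private broadcast, and $\tau_\star=M\epsilon^2$ when all backhaul traffic is $\epsilon$-private. These three laws are tight without logarithmic factors.

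## I. Introduction

In a cell-free hybrid massive MIMO uplink, each AP samples only some of its antennas in each slot. Payload signals can compensate for short pilots if the APs pool their observations at a central processing unit (CPU). Pooling, however, exposes the path losses and hence the user locations.

Xu et al. [1] addressed this problem with joint DP, building on the private Frank-Wolfe matrix completion of [2]. Their Theorem 3 bounds the completion error. Their Corollary 1 deduces a squared channel error $O(\tau_{\rm d}^{-1/3})$ with privacy-induced part $O(\tau_{\rm d}^{-5/12})$, assuming that the completion error is spread evenly over the entries. They give no lower bound.

Private matrix completion has since been improved by alternating least squares [3] and by nonconvex factorization [4]. Related results cover shared linear representations [5] and factor loading spaces [6]. These works control a low-rank product or a subspace, up to unspecified constants or logarithms. Neither object determines the channel, because a mixing matrix remains to be learned from a fixed number of pilots. Without privacy, Cramér-Rao bounds for semi-blind estimation are studied in [7], [8]. To our knowledge, neither the optimal order nor the leading constant of the private channel error was known.

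Our contributions are as follows. There are $K$ users, each AP has $N_a$ antennas and $N_r$ RF chains, the noise variance is $\sigma^2$, and the pilot matrix is $\mathbf P$.

- For fixed $(\epsilon,\delta)$ and $M,\tau_{\rm d}\to\infty$, we give a two-round jointly private estimator whose mean squared error per AP is at most $(1+o(1))\mathcal V$, where
$$\mathcal V=\frac{\sigma^2KN_a}{N_r}\left(\frac{N_a}{\tau_{\rm d}}+\frac{\|\mathbf P^\dagger\|^2}{M}\right).\tag{1}$$
No assumption on the spread of the error is needed.
- We show that no estimator, private or not, has a smaller leading constant in the minimax sense.
- For the fading model of [1], we determine the order of the optimal error under three privacy requirements. In each case privacy limits the number of useful payload slots.
- In the regime of [1], the rate $\tau_{\rm d}^{-1}$ is achievable even with $\delta=0$ and a CPU that reads every individual message.

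Section II sets up the model and Section III gives the estimator. Section IV proves the upper and lower bounds, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\mathbf P^\dagger=\mathbf P^{\rm H}(\mathbf P\mathbf P^{\rm H})^{-1}$. A standard Gaussian matrix has i.i.d. $\mathcal N_{\rm c}(0,1)$ entries. KL and TV denote relative entropy and total variation. The positive constants $c,c'$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the fixed parameters of Section II-A and may change between lines.

## II. System Descriptions and Background

### A. Signal Model

We fix $K$, $N_r\le N_a$, $\sigma^2>0$ and $\mathbf P\in\mathbb C^{K\times\tau_{\rm p}}$ of rank $K$, and put $p=N_r/N_a$. The quantities $M$, $\tau_{\rm d}$ and the privacy level vary.

AP $m$ has channel $\mathbf H_m\in\mathbb C^{N_a\times K}$. The stacked matrix $\mathbf H$ has one row $\mathbf h_i$ per antenna. The transmitted vectors $\mathbf s_t$ are the columns of $[\mathbf P,\mathbf D]$, where $\mathbf D\in\mathbb C^{K\times\tau_{\rm d}}$ is the payload. Antenna $i$ records
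$$y_{it}=\omega_{it}(\mathbf h_i\mathbf s_t+n_{it}),\qquad n_{it}\ \text{i.i.d. }\mathcal N_{\rm c}(0,\sigma^2).$$
Independently for each AP and slot, $\omega_{it}=1$ on a uniformly random set of $N_r$ antennas and $\omega_{it}=0$ on the rest. Channels, payload, noise and switches are mutually independent. The data $\mathbf Y_m$ of AP $m$ consist of its samples and switch pattern. Its pilot block is $\mathbf Y_{m,\rm p}$ and its column in slot $t$ is $\mathbf y_m[t]$.

We also fix $a\in(0,1/2]$ and finite numbers $b_q\ge\mathbb E\|\mathbf g\|^q$, $q=1,2,\dots$, where $\mathbf g\sim\mathcal N_{\rm c}(0,2\mathbf I_K)$. Let $\mathcal P$ be the class of laws such that:

1. The $\mathbf H_m$ are independent, and $\boldsymbol\Lambda_m=N_a^{-1}\mathbb E[\mathbf H_m^{\rm H}\mathbf H_m]\succeq a\mathbf I$.
2. The payload columns are i.i.d., and $\boldsymbol\Sigma=\mathbb E[\mathbf s_t\mathbf s_t^{\rm H}]$ satisfies ${\rm tr}\,\boldsymbol\Sigma^{-1}\le K$.
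3. $\mathbb E\|\mathbf h_i\|^q\le b_q$ and $\mathbb E\|\mathbf s_t\|^q\le b_q$ for all $q$, all antennas and all payload slots.

The *Rayleigh model* is the model of [1]. The columns of $\mathbf H_m$ are independent $\mathcal N_{\rm c}(0,\beta_{k,m}\mathbf I)$ vectors and $\mathbf D$ is standard Gaussian. We normalize the gains and assume $\beta_{k,m}\in[a,1]$, so this law is in $\mathcal P$. The class also allows QPSK payloads and correlated or Rician fading. Our estimator is not told the law.

Write $\boldsymbol\Lambda=M^{-1}\sum_m\boldsymbol\Lambda_m$ and
$${\rm MSE}_m=\mathbb E\|\widehat{\mathbf H}_m-\mathbf H_m\|^2,\qquad{\rm MSE}=\frac1M\sum_m{\rm MSE}_m .$$

### B. Background on Differential Privacy

**Definition 1** ([10], [11], [12]). Two inputs are neighbors at $m$ if they differ only in $\mathbf Y_m$. Let $Q,Q'$ be the laws of an output on two neighbors. The output is $(\epsilon,\delta)$-DP if always $Q(S)\le e^\epsilon Q'(S)+\delta$. It is $\rho$-concentrated DP ($\rho$-zCDP) if the Rényi divergences always satisfy $D_\alpha(Q\|Q')\le\rho\alpha$ for all $\alpha>1$. An estimator is *jointly* private if, for every $m$, the condition holds for $(\widehat{\mathbf H}_{m'})_{m'\ne m}$ and neighbors at $m$.

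**Lemma 1** ([11], [12], [13]).

1. If a real vector has $\ell_2$-sensitivity $\Delta_2$, adding i.i.d. Gaussian noise of variance $\Delta_2^2/(2\rho)$ gives $\rho$-zCDP. If it has $\ell_1$-sensitivity $\Delta_1$, adding i.i.d. Laplace noise of scale $\Delta_1/\epsilon$ gives $(\epsilon,0)$-DP.
2. Both $\rho$ and $\epsilon$ add under adaptive composition.
3. $(\epsilon,0)$-DP implies $\epsilon^2/2$-zCDP. Also, $\rho$-zCDP implies ${\rm KL}(Q\|Q')\le\rho$ and $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.
4. If $W$ is private and each $\widehat{\mathbf H}_m$ is a function of $(W,\mathbf Y_m)$, the estimator is jointly private with the same parameters.

We study three classes of estimators, with $\rho,\epsilon\in(0,1]$.

| Class | Requirement | $\tau_\star$ |
|---|---|---|
| $\mathsf J$ (joint) | Joint $\rho$-zCDP. A trusted center is allowed. | $M^2\rho$ |
| $\mathsf B$ (broadcast) | Each $\widehat{\mathbf H}_m$ is a function of $\mathbf Y_m$ and a common $(\epsilon,0)$-DP message $W$. | $M\epsilon$ |
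| $\mathsf L$ (local) | As in $\mathsf B$, where $W$ is the full transcript of a protocol among the APs and the CPU, with any finite number of rounds. | $M\epsilon^2$ |

For $\delta\le1/e$, class $\mathsf J$ with
$$\rho=\epsilon^2/(9\ln(1/\delta))\tag{2}$$
satisfies the $(\epsilon,\delta)$-joint DP requirement of [1]. Throughout, we write
$$\tau_0=\min\{\tau_{\rm d},M\},\qquad\tau_{\rm e}=\min\{\tau_{\rm d},M,\tau_\star\}.$$

## III. Privacy Preserving Channel Estimation

### A. Channel Estimation Based on a Reference Sequence

The first round publishes a noisy, linearly mixed copy $\mathbf Z$ of part of the payload. Each AP regresses its samples on $\mathbf Z$ and obtains approximately $\mathbf H_m\mathbf C$. To leading order, the imperfections of $\mathbf Z$ affect only the $K\times K$ matrix $\mathbf C$, which is common to all APs. The second round estimates $\mathbf C^{-1}$ from the pilots of the whole network. This takes a fixed number of statistics, so it needs little privacy noise.

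Choose $\gamma\in(0,1/2]$ with $\tau_{\rm e}\ge\gamma^{-12}$. Let $\mathcal T$ consist of the first
$$\tau=\min\{\tau_{\rm d},\lfloor\gamma^6\tau_\star\rfloor\}$$
payload slots. A fixed set $\mathcal R$ of *reference APs* reports on them, with slot $t$ served by a subset $\mathcal R_t$ of size $\ell$.

- In $\mathsf J$ and $\mathsf B$, $\mathcal R_t=\mathcal R$ and $\ell=\lfloor\gamma M\rfloor$.
- In $\mathsf L$, $\ell=\lfloor\gamma M/\tau\rfloor$ and $\mathcal R$ consists of $\ell$ blocks of $\tau$ APs. Each block is matched to $\mathcal T$ by an independent, public, uniform permutation. Thus each reference AP serves one slot.

Let $M'=M-|\mathcal R|$.

A *noisy sum* of vectors in $\mathbb C^d$, each of norm at most $L$ and supplied by a different AP, is formed as follows.

- In $\mathsf J$, add $\mathcal N(0,4L^2/\rho)$ noise to each real coordinate of the sum.
- In $\mathsf B$, add Laplace noise of scale $4L\sqrt{2d}/\epsilon$ instead.
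- In $\mathsf L$, each AP adds this Laplace noise to its own vector before sending it.

In the first two cases the guarantee concerns the perturbed sum, as in the privacy proof of [1].

### B. The Two-round Algorithm

**Algorithm 1.** Run the steps below twice in parallel, with disjoint reference sets. Each AP keeps the output of the first run in which it is not a reference AP.

1. Each $m\in\mathcal R$ computes $\widetilde{\mathbf H}_m=p^{-1}\mathbf Y_{m,\rm p}\mathbf P^\dagger$ and, for the slots it serves,
$$\mathbf g_{mt}=N_r^{-1}\widetilde{\mathbf H}_m^{\rm H}\mathbf y_m[t],\qquad\bar{\mathbf g}_{mt}=\mathbf g_{mt}/\max\{1,\gamma\|\mathbf g_{mt}\|\}.$$

2. The CPU obtains the columns $\tilde{\mathbf z}_t=\ell^{-1}\sum_{m\in\mathcal R_t}\bar{\mathbf g}_{mt}+\boldsymbol\nu_t$ of $\widetilde{\mathbf Z}$, where $\boldsymbol\nu_t$ is the scaled privacy noise. In $\mathsf J$ and $\mathsf B$ this is one noisy sum with $(d,L)=(K\tau,\sqrt\tau/\gamma)$. In $\mathsf L$ it is one per slot with $(d,L)=(K,1/\gamma)$. The CPU broadcasts
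$$\mathbf Z=[\mathbf z_t]_{t\in\mathcal T}=(\widetilde{\mathbf Z}\widetilde{\mathbf Z}^{\rm H}/\tau)^{-1/2}\widetilde{\mathbf Z},$$
or $\mathbf Z=\mathbf 0$ if the inverse does not exist.

3. For each of its antennas $i$, a non-reference AP computes
$$\mathbf v_i=\frac1{p\tau}\sum_{t\in\mathcal T}y_{it}\mathbf z_t^{\rm H},\qquad\mathbf G_i=\frac1{p\tau}\sum_{t\in\mathcal T}\omega_{it}\mathbf z_t\mathbf z_t^{\rm H},\qquad\mathbf u_i=\mathbf v_i(2\mathbf I-\mathbf G_i).$$

4. For pilot slots $t$, let $w_{it}=\omega_{it}\exp(-\gamma\|\mathbf u_i\|^2-\gamma|y_{it}|^2)$. One noisy sum over the non-reference APs, with $(d,L)=(\tau_{\rm p}K(K+1),N_a\sqrt{\tau_{\rm p}}/\gamma)$, gives the CPU
$$[\mathbf F_t,\mathbf f_t]=\frac1{N_rM'}\Big(\sum_iw_{it}\mathbf u_i^{\rm H}[\mathbf u_i,y_{it}]+\text{noise}\Big),\qquad t=1,\dots,\tau_{\rm p}.$$

5. The CPU broadcasts
$$\mathbf A=(1+\gamma\sigma^2)[\mathbf F_1^{-1}\mathbf f_1,\dots,\mathbf F_{\tau_{\rm p}}^{-1}\mathbf f_{\tau_{\rm p}}]\mathbf P^\dagger,$$
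replaced by $\mathbf 0$ if it is undefined or has norm above $\tau_{\rm e}$. The output is $\hat{\mathbf h}_i=\mathbf u_i\mathbf A$.

Alternating between private shared factors and local factors is familiar from [3]. The weights in Step 4 bound each contribution, and the factor $1+\gamma\sigma^2$ exactly cancels the bias from weighting the pilot samples. This device comes from robust model fitting [14] and is an instance of Stein's method of moments [15].

### C. Computational Complexity and Communication Overhead

Each AP performs $O(\tau)$ operations, and the CPU decomposes only $K\times K$ matrices. An AP sends $O(\tau)$ numbers in $\mathsf J$ and $\mathsf B$, and $O(1)$ numbers in $\mathsf L$. In [1], each AP sends $(\tau_{\rm p}+\tau_{\rm d})^2$ numbers per iteration.

## IV. Privacy and Estimation Error Tradeoff Analysis

### A. Privacy Analysis

**Theorem 1.** The three versions of Algorithm 1 belong to $\mathsf J$, $\mathsf B$ and $\mathsf L$, respectively.

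*Proof.* The norm bounds hold for arbitrary inputs. In Step 2 they follow from clipping. In Step 4 they follow from $w_{it}(\|\mathbf u_i\|^2+|y_{it}|^2)\le1/\gamma$.

Replacing one vector changes it, and the sum, by at most $2L$ in $\ell_2$ and $2L\sqrt{2d}$ in $\ell_1$. Given the earlier releases, each noisy sum therefore costs $\rho/2$ or $\epsilon/2$. In $\mathsf L$ this holds for each individual message. An AP contributes to exactly one noisy sum in each of the two runs, so Lemma 1 gives the claim. ∎

### B. Error Bound of Algorithm 1

We write $X=O_*(\alpha)$ if $(\mathbb E\|X\|^q)^{1/q}\le c_q\alpha$ for every $q\ge1$, where $c_q$ depends only on $q$ and the fixed parameters. A bound "on an event" applies to $X$ times the indicator of that event. Such bounds multiply by Hölder's inequality. The Marcinkiewicz-Zygmund inequality gives the following rule.

> *Averaging rule.* If $n$ terms are each $O_*(\alpha)$, and are independent and centered given some $\sigma$-field, their average is $O_*(\alpha/\sqrt n)$.

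Call an event *negligible* if its probability is at most $c_q\tau_{\rm e}^{-q}$ for every $q$. By Markov's inequality, an $O_*(\tau_{\rm e}^{-1/4})$ variable exceeds a positive constant only on a negligible event.

Put $\phi=\tau^{-1/2}+M^{-1/2}$. The parameter choices imply
$$\tau,|\mathcal R|\ge\tfrac12\sqrt{\tau_{\rm e}},\qquad\ell\ge\gamma^{-2},\qquad\phi=O(\tau_{\rm e}^{-1/4})=O(\gamma^3),\qquad\gamma\phi\ge\tau_{\rm e}^{-1}.\tag{3}$$

Consider one run, a law in $\mathcal P$, and $\gamma\le\gamma_0$ for a sufficiently small constant $\gamma_0$. Define
$$\mathbf D_\tau=[\mathbf s_t]_{t\in\mathcal T},\qquad\mathbf C=\mathbf D_\tau\mathbf Z^{\rm H}/\tau,\qquad\mathbf r_t=\mathbf s_t-\mathbf C\mathbf z_t,\qquad\mathbf e_i=\mathbf u_i-\mathbf h_i\mathbf C.$$
Let $\mathcal F$ be generated by $(\mathbf D,\widetilde{\mathbf Z})$. The channels, noise and switches of the non-reference APs are independent of $\mathcal F$ and independent across APs.

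**Lemma 2.** There is an event $\mathcal E\in\mathcal F$ with negligible complement on which $\|\mathbf C\|,\|\mathbf C^{-1}\|\le c$, $\mathbf Z\mathbf Z^{\rm H}=\tau\mathbf I$, $\sum_{t\in\mathcal T}\mathbf r_t\mathbf z_t^{\rm H}=\mathbf 0$, and
$$\mathbf z_t=O_*(1),\qquad\mathbf r_t=O_*(\gamma),\qquad\|\mathbf C^{-1}\|^2={\rm tr}\,\boldsymbol\Sigma^{-1}+O_*(\gamma).$$

*Proof.* See Appendix A.

**Lemma 3.** On $\mathcal E$, each non-reference antenna satisfies $\mathbb E[\mathbf e_i\mid\mathcal F,\mathbf h_i]=O_*(\tau^{-1})$ and
$$\mathbf e_i=\frac1{p\tau}\sum_{t\in\mathcal T}\omega_{it}n_{it}\mathbf z_t^{\rm H}+O_*(\gamma\tau^{-1/2})=O_*(\tau^{-1/2}).$$

*Proof.* See Appendix B.

For the non-reference APs, let $\mathbf H'$ be the stacked channel, $\mathbf N'=[\omega_{it}n_{it}]$ the sampled pilot noise, and $\boldsymbol\Lambda'$ the average of the $\boldsymbol\Lambda_m$. The averaging rule gives
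$$\boldsymbol\Delta:=\frac1{N_rM'}\boldsymbol\Lambda'^{-1}\mathbf H'^{\rm H}\mathbf N'\mathbf P^\dagger=O_*(M^{-1/2}).$$

**Lemma 4.** On an event $\mathcal E'\subseteq\mathcal E$ with negligible complement, $\mathbf C\mathbf A=\mathbf I+\boldsymbol\Delta+O_*(\gamma\phi)$.

*Proof.* See Appendix C.

**Theorem 2.** Let $\gamma\le\gamma_0$ and $\tau_{\rm e}\ge\gamma^{-12}$. For each version of Algorithm 1, every law in $\mathcal P$ and every AP $m$,
$${\rm MSE}_m\le(1+c\gamma)\mathcal V_m+\frac{c}{\gamma^6\tau_\star},\qquad\mathcal V_m=\frac{\sigma^2}{p}\left(\frac{KN_a}{\tau_{\rm d}}+\frac{{\rm tr}(\boldsymbol\Lambda_m\boldsymbol\Lambda^{-1})\|\mathbf P^\dagger\|^2}{M}\right).\tag{4}$$
The average of the $\mathcal V_m$ is the quantity $\mathcal V$ in (1).

*Proof.* Let $\boldsymbol\zeta_i=\mathbf 1_{\mathcal E}(p\tau)^{-1}\sum_{t\in\mathcal T}\omega_{it}n_{it}\mathbf z_t^{\rm H}\mathbf C^{-1}$. We have $\hat{\mathbf h}_i-\mathbf h_i=\mathbf h_i(\mathbf C\mathbf A-\mathbf I)+\mathbf e_i\mathbf A$, and $\mathbf A=\mathbf C^{-1}+O_*(\phi)$ on $\mathcal E'$. Lemmas 3 and 4 therefore give, on $\mathcal E'$,
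$$\hat{\mathbf h}_i-\mathbf h_i=\boldsymbol\zeta_i+\mathbf h_i\boldsymbol\Delta+O_*(\gamma\phi).\tag{5}$$

On the whole probability space, $\|\mathbf Z\|_2\le\sqrt\tau$ and $\|\mathbf G_i\|_2\le1/p$. Hence $\mathbf u_i=O_*(1)$ and $\hat{\mathbf h}_i=O_*(\tau_{\rm e})$. The complement of $\mathcal E'$ is negligible and $\gamma\phi\ge\tau_{\rm e}^{-1}$, so (5) holds without restriction to $\mathcal E'$.

The vector $\boldsymbol\zeta_i$ is linear in the payload noise of antenna $i$, and $\mathbf h_i\boldsymbol\Delta$ does not involve that noise. The two are thus orthogonal in $L^2$. By Lemma 2,
$$\mathbb E\|\boldsymbol\zeta_i\|^2=\frac{\sigma^2}{p\tau}\mathbb E\big[\mathbf 1_{\mathcal E}\|\mathbf C^{-1}\|^2\big]\le\frac{\sigma^2}{p\tau}(K+c\gamma).$$

The entries of $\mathbf N'$ are uncorrelated with variance $p\sigma^2$. Moreover $\mathbf H'^{\rm H}\mathbf H'/(N_aM')=\boldsymbol\Lambda'+O_*(M^{-1/2})$, $\boldsymbol\Lambda'=\boldsymbol\Lambda+O(\gamma)$ and $(1-\gamma)M\le M'\le M$. Consequently
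$$\mathbb E\|\mathbf H_m\boldsymbol\Delta\|^2=\frac{p\sigma^2\|\mathbf P^\dagger\|^2}{(N_rM')^2}\mathbb E\|\mathbf H_m\boldsymbol\Lambda'^{-1}\mathbf H'^{\rm H}\|^2=\frac{\sigma^2\|\mathbf P^\dagger\|^2}{pM}\big({\rm tr}(\boldsymbol\Lambda_m\boldsymbol\Lambda^{-1})+O(\gamma)\big).$$

The remainder in (5), with its cross terms, contributes $O(\gamma\phi^2)$. Now sum over the antennas of AP $m$. Since $1/\tau\le1/\tau_{\rm d}+2/(\gamma^6\tau_\star)$ and ${\rm tr}(\boldsymbol\Lambda_m\boldsymbol\Lambda^{-1})=\Theta(1)$, we obtain (4). These traces average to $K$, which gives the last claim. ∎

### C. Lower Bounds

We first show that the constant in (1) cannot be improved. The proof is a van Trees argument [16], applied jointly to the channel and a mixing matrix.

**Theorem 3.** Every estimator, even one with unrestricted access to all the $\mathbf Y_m$, satisfies
$$\sup_{\mathcal P}{\rm MSE}\ge(1-c\tau_0^{-1/4})\mathcal V.$$

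*Proof.* Let $\eta=\tau_0^{-1/4}/8$ and $\mathbf G=(1-\eta)\mathbf I+\eta\boldsymbol\Gamma$. Here $\boldsymbol\Gamma\in\mathbb C^{K\times K}$ has a fixed smooth, even density, supported in $\|\boldsymbol\Gamma\|\le1$ and with finite Fisher information. Let $\pi$ be the density of $\mathbf G$. For independent standard Gaussian $\mathbf H_0,\mathbf D_0$, set
$$\mathbf H=\mathbf H_0\mathbf G,\qquad\mathbf D=\mathbf G^{-1}\mathbf D_0.$$
The singular values of $\mathbf G$ lie in $[3/4,1]$. Given $\mathbf G$, we thus have $\boldsymbol\Lambda_m=\mathbf G^{\rm H}\mathbf G\succeq a\mathbf I$, $\boldsymbol\Sigma\preceq2\mathbf I$ and ${\rm tr}\,\boldsymbol\Sigma^{-1}=\|\mathbf G\|^2\le K$. The conditional law is in $\mathcal P$, so it suffices to bound the risk averaged over $\mathbf G$. We may assume this risk is finite and reveal $\mathbf D_0$ to the estimator.

Let $\mathbf N_{\rm p},\mathbf N_{\rm d}$ be the sampled pilot and payload noise matrices. The Wirtinger derivatives of the log posterior with respect to the conjugates of $\mathbf H_0$ and $\mathbf G$ are
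$$\boldsymbol\Phi_1=\sigma^{-2}(\mathbf N_{\rm d}\mathbf D_0^{\rm H}+\mathbf N_{\rm p}\mathbf P^{\rm H}\mathbf G^{\rm H})-\mathbf H_0,\qquad\boldsymbol\Phi_2=\sigma^{-2}\mathbf H_0^{\rm H}\mathbf N_{\rm p}\mathbf P^{\rm H}+\partial_{\bar{\mathbf G}}\ln\pi.$$
Define
$$\mathbf T=\frac{\sigma^2}{p\tau_{\rm d}}\boldsymbol\Phi_1+\frac{\sigma^2}{N_rM}\mathbf H_0\boldsymbol\Phi_2(\mathbf P\mathbf P^{\rm H})^{-1}.$$
Integrate by parts, in $\mathbf H_0$ for the first term and in $\mathbf G$ for the second. This shows that $\mathbf T$ is centered given the observations, and that
$$\mathbb E\,{\rm tr}\big((\widehat{\mathbf H}-\mathbf H)^{\rm H}\mathbf T\big)=\frac{\sigma^2MN_a}{p\tau_{\rm d}}\mathbb E\,{\rm tr}\,\mathbf G^{\rm H}+\frac{\sigma^2\|\mathbf P^\dagger\|^2}{N_rM}\mathbb E\|\mathbf H_0\|^2\ge(1-\eta)M\mathcal V.\tag{6}$$

The main part of $\mathbf T$ is
$$\mathbf T_0=\frac{\mathbf N_{\rm d}\mathbf D_0^{\rm H}}{p\tau_{\rm d}}+\frac{\mathbf H_0\mathbf H_0^{\rm H}\mathbf N_{\rm p}\mathbf P^\dagger}{N_rM}.$$
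Its two terms are orthogonal in $L^2$, and $\mathbb E\|\mathbf H_0\mathbf H_0^{\rm H}\|^2=MN_aK(MN_a+K)$. Hence $\mathbb E\|\mathbf T_0\|^2\le(1+c/M)M\mathcal V$. The Fisher information of $\pi$ is $O(\eta^{-2})$, so
$$\mathbb E\|\mathbf T-\mathbf T_0\|^2=O\Big(\frac M{\tau_{\rm d}^2}+\frac1{M\eta^2}\Big)=O(\eta^2M\mathcal V).$$
Thus $\mathbb E\|\mathbf T\|^2\le(1+c\eta)M\mathcal V$. Applying Cauchy-Schwarz to (6) finishes the proof. ∎

The remaining bounds hold in the Rayleigh model itself, even if the gains are known. We need the Gaussian strong data-processing inequality.

**Lemma 5.** Let $\mathbf X,\mathbf V_0$ be standard Gaussian matrices, with $\mathbf V_0$ independent of $(U,\mathbf X)$. If $\|\boldsymbol\Theta\|_2\le1$ and $\mathbf V=\boldsymbol\Theta\mathbf X+(\mathbf I-\boldsymbol\Theta\boldsymbol\Theta^{\rm H})^{1/2}\mathbf V_0$, then $I(U;\mathbf V)\le\|\boldsymbol\Theta\|_2^2\,I(U;\mathbf X)$.

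*Proof.* See Appendix D.

**Theorem 4.** In the Rayleigh model, the following hold for every AP $m$.

(a) Every estimator has ${\rm MSE}_m\ge\sigma^2KN_a/(p(\tau_{\rm d}+c))$ and ${\rm MSE}_m\ge c'/M$.

(b) Every $(\epsilon,\delta)$-jointly private estimator has ${\rm MSE}_m\ge c'/(1+M(\epsilon+\delta))^2$.

(c) Every estimator in $\mathsf J$, $\mathsf B$ or $\mathsf L$ has ${\rm MSE}_m\ge c'/(1+\tau_\star)$.

Step 3 below uses the coupling method of [17], and Step 4 uses information bounds of the kind in [18], [19]. Step 5 adapts the common-randomness reduction of Hadar, Liu, Polyanskiy and Shayevitz [9], developed for estimating correlations with limited communication.

*Proof.* *Step 1: known payload.* Reveal $\mathbf D$. For an antenna of AP $m$, the posterior of $\mathbf h_i^{\rm H}$ is Gaussian with precision
$${\rm Diag}(\beta_{1,m},\dots,\beta_{K,m})^{-1}+\sigma^{-2}\sum_t\omega_{it}\mathbf s_t\mathbf s_t^{\rm H}.$$
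Its expectation is at most $(a^{-1}+p\sigma^{-2}(\|\mathbf P\|_2^2+\tau_{\rm d}))\mathbf I$. Convexity of the trace of the inverse gives the first bound in (a).

*Step 2: a phase rotation.* Choose a constant $c_0$ such that, with probability at least $1/2$,
$$c_0^{-1}\le\|\mathbf H_m\|^2\le c_0\quad\text{and}\quad\|\mathbf H\|^2\le c_0M.\tag{7}$$
Fix $\theta\in(0,1]$. Suppose that, for every $\mathbf H$ satisfying (7), the laws of $\widehat{\mathbf H}_m$ given $\mathbf H$ and given $e^{{\rm j}\theta}\mathbf H$ have ${\rm TV}\le1/2$. Integrating against the minimum of the two laws shows that the conditional risks sum to at least $|e^{{\rm j}\theta}-1|^2\|\mathbf H_m\|^2/4$. The prior is rotation invariant, so
$${\rm MSE}_m\ge c'\theta^2.\tag{8}$$
The same argument applies when we condition on $\mathbf H_m$ alone.

Since $e^{{\rm j}\theta}\mathbf D$ has the law of $\mathbf D$, the joint law of the payload observations is the same under $\mathbf H$ and $e^{{\rm j}\theta}\mathbf H$. Given the channel, the pilot blocks are independent of these observations and of each other. At AP $m'$ their laws differ by ${\rm KL}\le c\theta^2\|\mathbf H_{m'}\|^2$. The total is at most $c\theta^2M$. Pinsker's inequality and (8), with $\theta$ a small multiple of $M^{-1/2}$, complete (a).

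*Step 3: joint privacy.* Changing the data of one AP other than $m$ moves the law of $\widehat{\mathbf H}_m$ by at most $\kappa$ in TV. We may take $\kappa=\epsilon+\delta$ in (b) and $\kappa=\sqrt{\rho/2}$ in class $\mathsf J$.

Couple the two experiments of Step 2 so that the payload observations coincide and the pilot block of AP $m'$ differs with probability at most $c\theta\|\mathbf H_{m'}\|$. Changing the differing blocks one at a time, the two laws of $\widehat{\mathbf H}_m$ satisfy
$${\rm TV}\le c\theta\Big(\|\mathbf H_m\|+\kappa\sum_{m'\ne m}\|\mathbf H_{m'}\|\Big)\le c\theta(1+\kappa M).$$
Take $\theta$ to be a small multiple of $(1+\kappa M)^{-1}$. Then (8) proves (b), and (c) for $\mathsf J$.

*Step 4: information in a private message.* In $\mathsf B$ or $\mathsf L$, let $W'$ be the message generated when $\mathbf Y_m$ is replaced by a fixed value. By pure DP, the risk of $\widehat{\mathbf H}_m(W,\mathbf Y_m)$ is at least $e^{-1}$ times that of $\widehat{\mathbf H}_m(W',\mathbf Y_m)$. We bound the latter. The pair $(\mathbf D,W')$ is independent of the channel, noise and switches of AP $m$. We claim that
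$$I(\mathbf D;W')\le\tau_\star.\tag{9}$$

Let $Q_y$ be the law of the message on input $y$. By data processing and convexity, it suffices to show ${\rm KL}(Q_y\|Q_{y'})\le\tau_\star$ for all $y,y'$. In $\mathsf B$, the log-likelihood ratio is at most $M\epsilon$. In $\mathsf L$, each message depends on the data of at most one AP and on earlier messages. The transcript density therefore factors as $\prod_{m'}f_{m'}(w,y_{m'})$, and
$${\rm KL}(Q_y\|Q_{y'})=\sum_{m'}{\rm KL}\big(Q_y\,\|\,Q_{(y'_{m'},\,y_{-m'})}\big)\le M\epsilon^2/2.$$
This proves (9).

*Step 5: from information to error.* Compare $\mathbf H_m=\mathbf B$ with $\mathbf H_m=\mathbf B'=e^{{\rm j}\theta}\mathbf B$, where $\|\mathbf B\|^2\le c_0$. Give AP $m$ its unsampled signal, and call the payload part $\mathbf Y^\circ$. Define $\alpha\in(0,1)$ by $\alpha^{-2}=1+\sigma^2/(2c_0)$, and put
$$\boldsymbol\Psi=\sigma^2\mathbf I-(\alpha^{-2}-1)\mathbf B\mathbf B^{\rm H}\succeq\frac{\sigma^2}2\mathbf I,\qquad\boldsymbol\Theta=\frac{\boldsymbol\Psi^{-1/2}(\mathbf B'-\mathbf B)}{\sqrt{1-\alpha^2}}.$$
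Then $\|\boldsymbol\Theta\|_2\le c\theta\le1$ for small $\theta$. Take independent standard Gaussian $\mathbf X_0,\mathbf X,\mathbf V_0$. Set $\mathbf D=\alpha\mathbf X_0+\sqrt{1-\alpha^2}\,\mathbf X$, generate $W'$ from $\mathbf D$ with independent randomness, and let
$$\mathbf Y^\circ=\alpha^{-1}\mathbf B\mathbf X_0+\boldsymbol\Psi^{1/2}\mathbf V.$$
Use $\mathbf V=\mathbf V_0$ in the first experiment and $\mathbf V=\boldsymbol\Theta\mathbf X+(\mathbf I-\boldsymbol\Theta\boldsymbol\Theta^{\rm H})^{1/2}\mathbf V_0$ in the second.

In both experiments a column of $\mathbf Y^\circ$ has covariance $\mathbf B\mathbf B^{\rm H}+\sigma^2\mathbf I=\mathbf B'\mathbf B'^{\rm H}+\sigma^2\mathbf I$. Its cross-covariance with the payload column is $\mathbf B$ in the first and $\mathbf B'$ in the second. Also, $W'$ is independent of $\mathbf Y^\circ$ given $\mathbf D$. The construction thus reproduces the two true laws of $(W',\mathbf Y^\circ)$.

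Put $U=(\mathbf X_0,W')$. The pair $(U,\mathbf V)$ has the same marginals in both experiments, and its components are independent in the first. The divergence of the second law from the first is therefore $I(U;\mathbf V)$, computed in the second. By Lemma 5 and (9),
$$I(U;\mathbf V)\le c\theta^2I(\mathbf X;W'\mid\mathbf X_0)\le c\theta^2I(\mathbf D;W')\le c\theta^2\tau_\star.$$
The pair $(W',\mathbf Y^\circ)$ is the same function of $(U,\mathbf V)$ in both experiments, and the pilots of AP $m$ add at most $c\theta^2$ to the divergence. Take $\theta$ to be a small multiple of $(1+\tau_\star)^{-1/2}$ and apply Pinsker's inequality and (8). ∎

### D. Scaling Laws for Channel Estimation

**Corollary 1 (optimal order).** In the Rayleigh model, for all $M,\tau_{\rm d}\ge1$ and $\rho,\epsilon\in(0,1]$, the smallest MSE in each of the classes $\mathsf J,\mathsf B,\mathsf L$ is
$$\Theta\left(\min\left\{1,\ \frac1{\tau_{\rm d}}+\frac1M+\frac1{\tau_\star}\right\}\right).$$
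The same holds for the minimax MSE over $\mathcal P$.

*Proof.* Theorem 4 gives the lower bound. If $\tau_{\rm e}\ge\gamma_0^{-12}$, apply Theorems 1 and 2 with $\gamma=\gamma_0$. Otherwise output zero. ∎

**Corollary 2 (optimal constant).** Suppose that $\tau_0\to\infty$ and $\tau_\star/\tau_0\to\infty$. Then, in each class,
$$\inf_{\widehat{\mathbf H}}\ \sup_{\mathcal P}\ {\rm MSE}=(1+o(1))\,\frac{\sigma^2KN_a}{N_r}\left(\frac{N_a}{\tau_{\rm d}}+\frac{\|\mathbf P^\dagger\|^2}{M}\right),$$
which is also the minimax error without privacy. If in addition $\tau_{\rm d}=o(M)$, this is the optimal error in the Rayleigh model as well.

*Proof.* Take $\gamma=\max\{\tau_0^{-1/12},(\tau_0/\tau_\star)^{1/7}\}$, which tends to zero. Since $\mathcal V=\Theta(1/\tau_0)$, (4) gives ${\rm MSE}\le(1+O(\gamma))\mathcal V$. The lower bounds are Theorem 3 and Theorem 4(a). ∎

**Corollary 3 (the regime of [1]).** Fix $\epsilon,\delta>0$, and let $\tau_{\rm d}\to\infty$ under the standing assumption $MN_a>\tau_{\rm p}+\tau_{\rm d}$ of [1]. There is an $(\epsilon,\delta)$-jointly private estimator with
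$${\rm MSE}_m\le\big(1+O(\tau_{\rm d}^{-1/12})\big)\mathcal V_m=O(\tau_{\rm d}^{-1})$$
at every AP. The order $\tau_{\rm d}^{-1}$ is optimal and is also attained in class $\mathsf L$. Here the constants may depend on $\epsilon,\delta$.

*Proof.* Decrease $\epsilon,\delta$ if necessary and use (2). Then $\tau_\star=\Theta(M^2)$ and $\tau_{\rm e}=\Theta(\tau_{\rm d})$. With $\gamma=\tau_{\rm e}^{-1/12}$, the last term of (4) is $O(\tau_{\rm d}^{-3/2})$. The other claims follow from Corollary 1. ∎

**Remark 1.** In this regime, with $\gamma=\gamma_0$ in class $\mathsf J$, the term of (4) that depends on the privacy level is $O(\tau_{\rm d}^{-2})$. The corresponding term in [1] is $O(\tau_{\rm d}^{-5/12})$. Growth of $M$ is essential: by Theorem 4(a), no amount of Gaussian payload drives the error to zero in a fixed network.

**Remark 2.** Let $\epsilon\le1$ and $\delta\le\min\{\epsilon,1/e\}$ vary. Under $(\epsilon,\delta)$-joint DP, (2) and Theorem 4(b) place the privacy term between $(M\epsilon)^{-2}$ and $(M\epsilon)^{-2}\ln(1/\delta)$, up to constants. We do not close this gap. It does not affect the order of the total error when $M\epsilon^2\ge\ln(1/\delta)$.

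## V. Conclusions

The optimal channel error in the setting of [1] is of order $\tau_{\rm d}^{-1}$. At any fixed $(\epsilon,\delta)$, joint privacy leaves even the minimax leading constant unchanged. Under stricter requirements, the useful payload is limited to order $M^2\rho$, $M\epsilon$ or $M\epsilon^2$ slots, depending on the privacy class.

The results are analytical, and no simulations are reported. The constants $c$ and $\gamma_0$ depend on the number of users, the noise level and the spread of the path losses, and we have not optimized them. The leading constant remains open when $\tau_\star=O(\tau_0)$, and for a known Rayleigh law when $\tau_{\rm d}$ is at least of order $M$.

## Appendix

### A. Proof of Lemma 2

Given $\mathbf H_m$ and $\mathbf s_t$, the quantities $\widetilde{\mathbf H}_m$ and $\mathbf y_m[t]$ are independent, with means $\mathbf H_m$ and $p\mathbf H_m\mathbf s_t$. Hence
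$$\mathbb E[\mathbf g_{mt}\mid\mathbf s_t]=\boldsymbol\Lambda_m\mathbf s_t,\qquad\mathbf g_{mt}=O_*(1),\qquad\|\bar{\mathbf g}_{mt}-\mathbf g_{mt}\|\le\gamma\|\mathbf g_{mt}\|^2.\tag{10}$$
In $\mathsf J$, $\mathsf B$ and $\mathsf L$, respectively, the noise $\boldsymbol\nu_t$ is
$$O_*\Big(\frac{\sqrt\tau}{\gamma\ell\sqrt\rho}\Big),\qquad O_*\Big(\frac\tau{\gamma\ell\epsilon}\Big),\qquad O_*\Big(\frac1{\gamma\epsilon\sqrt\ell}\Big).$$
Each of these is $O_*(\gamma^{-2}\sqrt{\tau/\tau_\star})=O_*(\gamma)$.

Let $\boldsymbol\Lambda_{\mathcal R}$ be the average of $\boldsymbol\Lambda_m$ over $\mathcal R$. Then
$$\tilde{\mathbf z}_t-\boldsymbol\Lambda_{\mathcal R}\mathbf s_t=\frac1\ell\sum_{m\in\mathcal R_t}(\bar{\mathbf g}_{mt}-\mathbf g_{mt})+\frac1\ell\sum_{m\in\mathcal R_t}(\mathbf g_{mt}-\boldsymbol\Lambda_m\mathbf s_t)+\Big(\frac1\ell\sum_{m\in\mathcal R_t}\boldsymbol\Lambda_m-\boldsymbol\Lambda_{\mathcal R}\Big)\mathbf s_t+\boldsymbol\nu_t.$$
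The first term is $O_*(\gamma)$. The second is $O_*(\ell^{-1/2})$ by averaging, given $\mathbf s_t$ and the slot assignment. The third vanishes in $\mathsf J$ and $\mathsf B$. In $\mathsf L$ it is $O_*(\ell^{-1/2})$, because $\mathcal R_t$ contains one independent uniform choice from each block. By (3),
$$\tilde{\mathbf z}_t=\boldsymbol\Lambda_{\mathcal R}\mathbf s_t+O_*(\gamma).\tag{11}$$

We next construct $\mathcal E$. Let $\psi_{mt}$ be either $\mathbf s_t\bar{\mathbf g}_{mt}^{\rm H}$ or $\|\mathbf g_{mt}\|^2$. Condition on the assignment and on the channels and pilot blocks of the reference APs. The averages $\ell^{-1}\sum_{m\in\mathcal R_t}\psi_{mt}$ are then independent across $t$. Every reference AP serves equally many slots, so their overall conditional mean is
$$\frac1{|\mathcal R|}\sum_{m\in\mathcal R}\mathbb E[\psi_{mt}\mid\mathbf H_m,\mathbf Y_{m,\rm p}].$$
These summands do not depend on $t$ and are independent across $m$. Two uses of the averaging rule give
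$$\frac1{\tau\ell}\sum_{t\in\mathcal T}\sum_{m\in\mathcal R_t}\psi_{mt}=\frac1{|\mathcal R|}\sum_{m\in\mathcal R}\mathbb E\psi_{mt}+O_*(\tau_{\rm e}^{-1/4}).$$
The averages over $t$ of $\mathbf s_t\boldsymbol\nu_t^{\rm H}$, $\|\boldsymbol\nu_t\|^2$ and $\mathbf s_t\mathbf s_t^{\rm H}$ are likewise within $O_*(\tau^{-1/2})$ of their means.

By (10), $\mathbf D_\tau\widetilde{\mathbf Z}^{\rm H}/\tau$ is therefore within $O_*(\tau_{\rm e}^{-1/4})$ of a deterministic matrix $\boldsymbol\Sigma\boldsymbol\Lambda_{\mathcal R}+O(\gamma)$. We also have $\boldsymbol\Sigma\succeq\mathbf I/K$ and $\|\tilde{\mathbf z}_t\|^2\le2\ell^{-1}\sum_{m\in\mathcal R_t}\|\mathbf g_{mt}\|^2+2\|\boldsymbol\nu_t\|^2$. For small $\gamma_0$ and large $c$, it follows that
$$\mathcal E=\Big\{\sigma_{\min}(\mathbf D_\tau\widetilde{\mathbf Z}^{\rm H}/\tau)\ge\frac a{2K},\quad\|\mathbf D_\tau\|^2+\|\widetilde{\mathbf Z}\|^2\le c\tau\Big\}$$
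has negligible complement.

On $\mathcal E$, the eigenvalues of $\widetilde{\mathbf Z}\widetilde{\mathbf Z}^{\rm H}/\tau$ lie between positive constants, since $\sigma_{\min}(\mathbf D_\tau\widetilde{\mathbf Z}^{\rm H})\le\|\mathbf D_\tau\|_2\,\sigma_{\min}(\widetilde{\mathbf Z})$. This gives $\mathbf Z\mathbf Z^{\rm H}=\tau\mathbf I$, $\mathbf z_t=O_*(1)$, and the bounds on $\mathbf C$ and $\mathbf C^{-1}$.

Let $\mathbf R=[\mathbf r_t]$ and $\mathbf R'=\mathbf D_\tau-\boldsymbol\Lambda_{\mathcal R}^{-1}\widetilde{\mathbf Z}$. Since $\mathbf Z$ and $\widetilde{\mathbf Z}$ have the same row space,
$$\mathbf R=\mathbf D_\tau(\mathbf I-\mathbf Z^{\rm H}\mathbf Z/\tau)=\mathbf R'-(\mathbf R'\mathbf Z^{\rm H}/\tau)\mathbf Z.$$
Thus $\mathbf R\mathbf Z^{\rm H}=\mathbf 0$. By (11), the columns of $\mathbf R'$ are $O_*(\gamma)$, and hence so are $\mathbf R'\mathbf Z^{\rm H}/\tau$ and $\mathbf r_t$. Finally,
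$$\mathbf C\mathbf C^{\rm H}=(\mathbf D_\tau\mathbf D_\tau^{\rm H}-\mathbf R\mathbf R^{\rm H})/\tau=\boldsymbol\Sigma+O_*(\gamma).$$
Both $\mathbf C\mathbf C^{\rm H}$ and $\boldsymbol\Sigma$ have bounded inverses on $\mathcal E$. Inverting and taking traces proves the last claim. ∎

### B. Proof of Lemma 3

Substitute $\mathbf s_t=\mathbf C\mathbf z_t+\mathbf r_t$ and use $\sum_t\mathbf r_t\mathbf z_t^{\rm H}=\mathbf 0$. This gives $\mathbf v_i=\mathbf h_i\mathbf C\mathbf G_i+\boldsymbol\xi_i$, where
$$\boldsymbol\xi_i=\frac1{p\tau}\sum_t\omega_{it}n_{it}\mathbf z_t^{\rm H}+\frac1{p\tau}\sum_t(\omega_{it}-p)\mathbf h_i\mathbf r_t\mathbf z_t^{\rm H},\qquad\mathbf G_i-\mathbf I=\frac1{p\tau}\sum_t(\omega_{it}-p)\mathbf z_t\mathbf z_t^{\rm H}.$$
Given $(\mathcal F,\mathbf h_i)$, each of the three sums has independent centered terms. In the order written, they are $O_*(\tau^{-1/2})$, $O_*(\gamma\tau^{-1/2})$ and $O_*(\tau^{-1/2})$. Therefore
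$$\mathbf e_i=\boldsymbol\xi_i-\boldsymbol\xi_i(\mathbf G_i-\mathbf I)-\mathbf h_i\mathbf C(\mathbf G_i-\mathbf I)^2=\boldsymbol\xi_i+O_*(\tau^{-1}).$$
Both claims follow, since $\boldsymbol\xi_i$ is conditionally centered and $\tau^{-1/2}=O(\gamma)$. ∎

### C. Proof of Lemma 4

Work on $\mathcal E$ and fix a pilot slot $t$. In each class, the privacy noise in $[\mathbf F_t,\mathbf f_t]$ is $O_*(\gamma^{-1}\tau_\star^{-1/2})=O_*(\gamma\phi)$. Thus
$$(1+\gamma\sigma^2)\mathbf f_t-\mathbf F_t\mathbf C^{-1}\mathbf s_t=\mathbf S_1-\mathbf S_2\mathbf C^{-1}\mathbf s_t+O_*(\gamma\phi),\tag{12}$$
where
$$\mathbf S_1=\frac1{N_rM'}\sum_iw_{it}\mathbf u_i^{\rm H}\big((1+\gamma\sigma^2)y_{it}-\mathbf h_i\mathbf s_t\big),\qquad\mathbf S_2=\frac1{N_rM'}\sum_iw_{it}\mathbf u_i^{\rm H}\mathbf e_i.$$
Below, the averaging rule is applied given $\mathcal F$, after grouping antennas by AP.

*The term $\mathbf S_1$.* For $y\sim\mathcal N_{\rm c}(\mu,\sigma^2)$, completing the square gives
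$$\mathbb E\big[((1+\gamma\sigma^2)y-\mu)e^{-\gamma|y|^2}\big]=0.$$
The pilot noise $n_{it}$ is independent of $(\mathcal F,\mathbf h_i,\mathbf u_i,\omega_{it})$, so each summand of $\mathbf S_1$ is centered given $\mathcal F$. It differs from the centered variable $\omega_{it}\mathbf C^{\rm H}\mathbf h_i^{\rm H}n_{it}$ by $O_*(\gamma)$, because $w_{it}=\omega_{it}+O_*(\gamma)$ and $\mathbf e_i=O_*(\gamma)$. Averaging the differences yields
$$\mathbf S_1=\frac{\mathbf C^{\rm H}}{N_rM'}\sum_i\omega_{it}\mathbf h_i^{\rm H}n_{it}+O_*(\gamma M^{-1/2}).\tag{13}$$

*The term $\mathbf S_2$.* Let $w^0_{it}$ be $w_{it}$ with $\mathbf u_i$ replaced by $\mathbf h_i\mathbf C$. Then $|w_{it}-w^0_{it}|\le\|\mathbf e_i\|$, so
$$w_{it}\mathbf u_i^{\rm H}\mathbf e_i=w^0_{it}\mathbf C^{\rm H}\mathbf h_i^{\rm H}\mathbf e_i+O_*(\tau^{-1}).$$
Given $(\mathcal F,\mathbf h_i)$, the weight $w^0_{it}$ is independent of $\mathbf e_i$. By Lemma 3, each summand is $O_*(\tau^{-1/2})$ and has conditional mean $O_*(\tau^{-1})$. Hence
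$$\mathbf S_2=O_*\big(\tau^{-1}+(\tau M)^{-1/2}\big)=O_*(\gamma\phi).\tag{14}$$

*The matrix $\mathbf F_t$.* The same replacement and averaging give $\mathbf F_t=\bar{\mathbf F}_t+O_*(\phi)$, where
$$\bar{\mathbf F}_t=\frac1{N_rM'}\sum_i\mathbb E\big[w^0_{it}\mathbf C^{\rm H}\mathbf h_i^{\rm H}\mathbf h_i\mathbf C\mid\mathcal F\big].$$
Since $1-e^{-x}\le x$ and $\|\mathbf C\|\le c$, we have $\|\bar{\mathbf F}_t-\mathbf C^{\rm H}\boldsymbol\Lambda'\mathbf C\|\le c\gamma$ everywhere on $\mathcal E$. For small $\gamma_0$, $\sigma_{\min}(\bar{\mathbf F}_t)$ is therefore bounded below by a constant. After removing a negligible event, so is every $\sigma_{\min}(\mathbf F_t)$, and
$$\mathbf F_t^{-1}=(\mathbf C^{\rm H}\boldsymbol\Lambda'\mathbf C)^{-1}+O_*(\gamma).$$

Multiply (12) by $\mathbf C\mathbf F_t^{-1}$ and insert (13) and (14):
$$(1+\gamma\sigma^2)\mathbf C\mathbf F_t^{-1}\mathbf f_t=\mathbf s_t+\frac{\boldsymbol\Lambda'^{-1}}{N_rM'}\sum_i\omega_{it}\mathbf h_i^{\rm H}n_{it}+O_*(\gamma\phi).$$
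Collecting the pilot slots and multiplying by $\mathbf P^\dagger$ proves the expansion for $\mathbf A$ before the norm test in Step 5. That matrix is $O_*(1)$ on the present event, so it fails the test only on a negligible event. Removing this event defines $\mathcal E'$. ∎

### D. Proof of Lemma 5

Let $\lambda=\|\boldsymbol\Theta\|_2$. We may assume $\lambda>0$ and $I(U;\mathbf X)<\infty$. Put $\mathbf V_1=\lambda\mathbf X+\sqrt{1-\lambda^2}\,\mathbf X'$, where $\mathbf X'$ is a fresh standard Gaussian matrix. The entropy power inequality in Lieb's form [20], applied given $U$, states that
$$h(\mathbf V_1\mid U)\ge\lambda^2h(\mathbf X\mid U)+(1-\lambda^2)h(\mathbf X').$$
Since $h(\mathbf V_1)=h(\mathbf X)=h(\mathbf X')$, we get $I(U;\mathbf V_1)\le\lambda^2I(U;\mathbf X)$. Jointly with $U$, the matrix $\mathbf V$ has the law of $\lambda^{-1}\boldsymbol\Theta\mathbf V_1+(\mathbf I-\lambda^{-2}\boldsymbol\Theta\boldsymbol\Theta^{\rm H})^{1/2}\mathbf V_0$. Data processing completes the proof. ∎

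## References

[1] J. Xu, X. Wang, P. Zhu and X. You, "Privacy-preserving channel estimation in cell-free hybrid massive MIMO systems," arXiv:2101.10703, 2021.

[2] P. Jain, O. Thakkar and A. Thakurta, "Differentially private matrix completion revisited," ICML, 2018.

[3] S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta and L. Zhang, "Private alternating least squares: Practical private matrix completion with tighter rates," ICML, 2021.

[4] L. Wang, B. Zhao and M. Kolar, "Differentially private matrix completion through low-rank matrix factorization," AISTATS, 2023.

[5] C. Snedeker, X. Zhou and R. Bassily, "Private model personalization revisited," arXiv:2506.19220, 2025.

[6] Z. Cen, F. Wang and H. Cho, "Federated estimation of loading spaces in tensor factor models under differential privacy," arXiv:2611.01903, 2026.

[7] E. Nayebi and B. D. Rao, "Semi-blind channel estimation for multiuser massive MIMO systems," IEEE Trans. Signal Process., 2018.

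[8] X. Zhang, A. Kammoun and M.-S. Alouini, "Fundamental limits via CRB of semi-blind channel estimation in massive MIMO systems," arXiv:2507.08950, 2025.

[9] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," STOC, 2019.

[10] M. Kearns, M. Pai, A. Roth and J. Ullman, "Mechanism design in large games: Incentives and privacy," ITCS, 2014.

[11] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[12] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[13] J. Hsu, Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu, "Private matchings and allocations," SIAM J. Comput., 2016.

[14] M. P. Windham, "Robustifying model fitting," J. Roy. Statist. Soc. B, 1995.

[15] B. Ebner, A. Fischer, R. E. Gaunt, B. Picker and Y. Swan, "Stein's method of moments," Scand. J. Statist., 2025.

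[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," Bernoulli, 1995.

[17] V. Karwa and S. Vadhan, "Finite sample differentially private confidence intervals," ITCS, 2018.

[18] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan, "The limits of two-party differential privacy," FOCS, 2010.

[19] J. C. Duchi, M. I. Jordan and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," J. Amer. Statist. Assoc., 2018.

[20] A. Dembo, T. M. Cover and J. A. Thomas, "Information theoretic inequalities," IEEE Trans. Inf. Theory, 1991.
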